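# Convergence rates for varying coefficient regression models with spatial autoregressive errors on an arbitrary network

Claude

*Autonomous unpublished manuscript*

**Abstract** With strongly dependent errors, local polynomial estimators of varying coefficients can converge more slowly than the independent-error rate $r_n=n^{-s/(2s+1)}$. We ask whether this loss is unavoidable for spatial autoregressive errors. The design is iid and includes an intercept, the smoothness is $s\ge1$, the innovations are independent and homoscedastic, and the weight matrix is known and row-normalized, with unrestricted column sums. If the spatial parameter is known, $r_n$ is attainable on every network. If it is unknown and lies in $[0,\bar\delta]$, $\bar\delta<1$, we construct an estimator with error $O_p(\chi^{1/2}\psi_n)$ and prove a lower bound of order $\psi_n$ for Gaussian innovations. Here $\psi_n$ and $\chi$ are explicit network quantities. The factor $\chi$ is bounded on several large classes of networks, and an example shows that it cannot be reduced in general. For equal weights and bounded out-degree, the optimal rate is $r_n+m^{-1/2}$, where $m$ counts the units whose set of neighbors differs from the most common one.

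**Keywords** Dominant units · Local polynomial estimation · Minimax rate · Spatial autoregressive errors · Varying coefficient model

## 1 Introduction

In a varying coefficient model (VCM), the response is linear in the regressors and the coefficients are smooth functions of a further covariate. Bandyopadhyay and Maity (2018), extending Robinson (2011), studied local polynomial estimation of such models when the errors form a general linear process. They found two regimes. The estimator has its usual variance of order $(nh)^{-1}$ unless the average error correlation is of larger order, in which case that correlation sets the rate. Their leading example of an error process is the spatial autoregressive (SAR) model.

A similar dichotomy is known for time series (Csörgő and Mielniczuk 1999). Under a random design, long memory affects the level of a regression function but not its shape (Efromovich 1999; Kulik and Raimondo 2009). For the usual long memory models the loss on the level cannot be avoided: Yang (2001) showed that the minimax rate is the worse of the independent-error rate and a rate determined by the dependence alone.

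For SAR errors with a parameter bounded away from one, the slow regime has a different cause. A few units influence many others, and their shocks do not average out, as in Acemoglu et al. (2012). The standard theory of SAR models excludes such units by bounding the column sums of the weight matrix (Lee 2004). Pesaran and Yang (2021) and Lee et al. (2023) admit them in parametric models, under conditions on the growth of these sums. Martellosio (2022) and Hayes and Levin (2024) describe networks on which parametric autoregressions are not identified or not estimable. To our knowledge, the best rate for a nonparametric regression with SAR errors and dominant units has not been determined.

In this article we study that rate in the VCM. Since dominant units are themselves observed, one can try to measure their shocks and subtract them. With a known spatial parameter this works on every row-normalized network. With an unknown nonnegative parameter, the answer depends on how much the spatial lags differ across units. It is enough, for example, to observe two disconnected networks of comparable size, whatever their internal structure. A corrected estimator then attains the independent-error rate, although the local polynomial estimator may be inconsistent. We also find an obstacle specific to the nonparametric problem. The regression function at a dominant unit is known only to within $r_n$, and some networks amplify this uncertainty by a power of $n$.

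The separation of shape from level is taken from Efromovich (1999) and Yang (2001), and the known-parameter result is a short application of it. Our main contribution is the pair of bounds for an unknown parameter, which hold for every weight matrix. Unlike Bandyopadhyay and Maity (2018), we assume an iid design and a constant innovation scale.

Section 2 introduces the model and the estimator. Section 3 states the results, Sect. 4 gives examples, and Sect. 5 contains the proofs.

## 2 Varying coefficient model with SAR errors

### 2.1 Model specification

We observe $(Y_i,X_i,Z_i)$, with $X_i\in\mathbb R^L$, satisfying
$$Y_i=X_i'\theta(Z_i)+\xi_i,\qquad i=1,\dots,n. \tag{1}$$
A *weight matrix* is a known nonnegative $n\times n$ matrix with zero diagonal and unit row sums. The spatial errors considered by Bandyopadhyay and Maity (2018) have the form
$$\Big(I-\sum_{k=1}^{\ell_1}\delta_kW_k\Big)\xi=\sigma\Big(I-\sum_{k=1}^{\ell_2}\delta_{\ell_1+k}W_{\ell_1+k}\Big)\epsilon . \tag{2}$$
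We take the $W_k$ to be weight matrices and $\sigma>0$ to be an unknown constant. On each side of (2), the sum of the $|\delta_k|$ is at most a fixed $\bar\delta\in(0,1)$. Our main interest is the first-order model
$$\xi=\delta W\xi+\sigma\epsilon,\qquad 0\le\delta\le\bar\delta . \tag{3}$$

The following conditions hold throughout.

**(D)** The pairs $(X_i,Z_i)$ are iid, have a law not depending on $n$, and are independent of $\epsilon$. The vector $X_i$ is bounded and $X_{i1}=1$. The density $f$ of $Z_i$ on $[0,1]$ is bounded and bounded away from zero. The eigenvalues of $M(z)=E(X_iX_i'\mid Z_i=z)$ are bounded away from zero.

**(E)** The $\epsilon_i$ are independent, with mean zero and variance one. Their fourth moments and their densities are uniformly bounded.

**(R)** $\theta\in\Theta$, meaning that $|\theta_j|\le C_0$ and $|\theta_j^{(p)}(z)-\theta_j^{(p)}(z')|\le C_0|z-z'|^q$ for all $j,z,z'$. Here $q\in(0,1]$ and $s=p+q\ge1$.

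**(K)** The kernel $K$ is nonnegative, symmetric, Lipschitz and supported on $[-1,1]$, with $K(0)>0$.

Put $h=n^{-1/(2s+1)}$ and $r=r_n=h^s$, so that $nhr^2=1$. All $O_p$ statements hold along arbitrary sequences of weight matrices, spatial parameters and $\theta\in\Theta$, and are therefore uniform. Constants $c,C>0$ do not depend on these sequences or on $n$.

Let $\mathbf 1$ be the vector of ones and $J=I-\mathbf 1\mathbf 1'/n$. For model (3), write
$$A=I-\delta W,\quad R=A^{-1},\quad G=WR,\quad \pi=W'\mathbf 1/n,\quad \omega=(1-\delta)R'\pi .$$
Both $\pi$ and $\omega$ are probability vectors. The second is a PageRank-type measure of influence. With $\|\cdot\|_F$ the Frobenius norm, define
$$V=\|\omega-\mathbf 1/n\|^2,\qquad D=\|JG\|_F^2,\qquad F=\|JW\|_F^2,$$
$$\psi_n=r+\Big(\frac{V}{1+D}\Big)^{1/2},\qquad \chi=1+\frac F{1+D}. \tag{4}$$
Thus $V\le1$ measures the concentration of influence. Since $W\xi=\sigma G\epsilon$, the quantity $\sigma^2D$ is the expected centered sum of squares of the spatial lags. The factor $\chi$ is large when differences between the rows of $W$ cancel in $G$.

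### 2.2 Estimation

Let $t_i=(Z_i-z)/h$, $K_i=K(t_i)$ and $P_i=(1,t_i,\dots,t_i^p)'\otimes X_i$. The local polynomial estimator $\widehat\theta(z)$ consists of the first $L$ coordinates of
$$S(z)^{-1}\frac1{nh}\sum_iK_iP_iY_i,\qquad S(z)=\frac1{nh}\sum_iK_iP_iP_i' .$$
It is set to zero if $S(z)$ is singular.

To form residuals we split the sample, as in Schick (1986). Give each unit a label $b_i\in\{0,1\}$ by an independent fair coin. Let $\widehat\theta^{[k]}$ be the estimator computed from the units with label $k$, and put
$$u_i=Y_i-X_i'\widehat\theta^{[1-b_i]}(Z_i).$$

Write $\lambda(\delta)=\delta/(1-\delta)$. Averaging (3), and using $\mathbf 1'R/n=\mathbf 1'/n+\delta\pi'R$, gives
$$\bar\xi=\lambda(\delta)T+\frac{\sigma\bar\epsilon}{1-\delta},\qquad T=(\pi-\mathbf 1/n)'\xi=\sigma(\omega-\mathbf 1/n)'\epsilon . \tag{5}$$
As $T$ is a contrast, it can be estimated from the residuals even though their level is wrong. Let $\widehat\delta$ maximize the Gaussian profile likelihood
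$$\log\det(I-dW)-n\log\|J(I-dW)u\|,\qquad d\in[0,\bar\delta],$$
with $\widehat\delta=0$ if the norm vanishes for some $d$. With $\iota=(1,0,\dots,0)'\in\mathbb R^L$, the corrected estimator is
$$\widetilde\theta(z)=\widehat\theta(z)-\iota\,\lambda(\widehat\delta)\,(\pi-\mathbf 1/n)'u . \tag{6}$$

## 3 Main results

Fix $z\in[0,1]$. We first locate the slow regime and remove it when the spatial parameters are known. Write (2) as $Q\xi=\sigma\epsilon$, and let $\kappa=Q'\mathbf 1/(\mathbf 1'Q\mathbf 1)$ be the generalized least squares weights for a mean.

**Theorem 1** *Under (2),*
$$\widehat\theta(z)-\theta(z)=\bar\xi\,\iota+O_p(r),\qquad \widehat\theta(z)+\iota(\kappa-\mathbf 1/n)'u-\theta(z)=O_p(r).$$
*Under (3), both $\bar\xi/(\delta^2V+n^{-1})^{1/2}$ and its reciprocal are $O_p(1)$.*

Only the intercept function is affected, and under (3) the slow regime occurs exactly when $\delta^2V/r^2\to\infty$. From now on we assume (3), with $\delta$ unknown. Put
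$$\gamma_n=\chi^{1/2}\{r+(1+D)^{-1/2}\}.$$

**Theorem 2** *For every sequence of weight matrices,*
$$\widetilde\theta(z)-\theta(z)=O_p(r+V^{1/2}\gamma_n)=O_p(\chi^{1/2}\psi_n).$$

For the lower bounds, let $\epsilon\sim N(0,I)$ and let $\sigma$ be known. For $\delta,\delta_*\in[0,\bar\delta]$, define
$$\mathcal R(x;\delta,\delta_*)=\inf_{\check\theta}\ \max_{d\in\{\delta,\delta_*\}}\ \sup_{\theta\in\Theta}P_{d,\theta}\{|\check\theta-\theta_1(z)|\ge x\},$$
where the infimum is over all estimators.

**Theorem 3** *There are $c>0$ and $n_0$ with the following property. For all $n\ge n_0$, every weight matrix and every $\delta\in[0,\bar\delta]$, there is $\delta_*\in[0,\bar\delta]$ such that $\psi_n(\delta_*)/\psi_n(\delta)\in[1/2,2]$ and*
$$\mathcal R\{c\,\psi_n(\delta);\delta,\delta_*\}\ge1/4 .$$

When $\chi$ is bounded the two theorems match, and we call $\psi_n$ the optimal rate.

**Corollary 1** *(a) If $D\ge c\|G\|_F^2$, then $\chi$ is bounded and the optimal rate is $r_n$. This holds in either of the following cases:*

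*(i) no connected component of the network contains more than $(1-c)n$ units;*

*(ii) $W$ is the row-normalized adjacency matrix of a simple undirected graph with maximal degree at most $(1-\bar\delta)^2n/2$.*

*(b) Suppose each unit puts equal weights on at most $d_0$ neighbors, with $d_0$ fixed. Let $n-m$ be the largest number of identical rows of $W$. Then $\chi$ is bounded and the optimal rate is*
$$n^{-s/(2s+1)}+m^{-1/2}.$$

The next result shows that the factor $\chi^{1/2}$ reflects a real feature of the problem.

**Theorem 4** *Fix $\delta\in(0,\bar\delta)$, and let $k=k_n\to\infty$ be integers with $k\le n^{1/(2s+1)}$. For large even $n$, there are weight matrices and values $\delta_*\to\delta$ such that $\psi_n\asymp r$ and $\chi\asymp k$ at both $\delta$ and $\delta_*$, while*
$$\mathcal R(c\,k^{1/2}r;\delta,\delta_*)\ge1/4 .$$

Finally, we give a limit law. Let $\widetilde\theta_{h_1}$ be (6) with $\widehat\theta$ computed at a bandwidth $h_1\le h$, leaving $u$ unchanged. Let $\widehat v=\|Ju\|^2/n$. Define $\mathcal K=(\int t^{i+j}K)_{0\le i,j\le p}$ and $\mathcal K_2=(\int t^{i+j}K^2)_{0\le i,j\le p}$, and let $\nu_K$ be the upper left entry of $\mathcal K^{-1}\mathcal K_2\mathcal K^{-1}$.

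**Theorem 5** *Let $f$ and $M$ be continuous at $z\in(0,1)$. If $nh_1\to\infty$ and $nh_1V\gamma_n^2\to0$, then*
$$(nh_1/\widehat v)^{1/2}\{\widetilde\theta_{h_1}(z)-\theta(z)-\mathcal B_n\}\to^dN\big(0,\nu_K\{f(z)M(z)\}^{-1}\big),$$
*where $\mathcal B_n=O_p(h_1^s)$ is the usual smoothing bias.*

**Remark 1** The ratio $\rho=1-D/\|G\|_F^2$ is the variance of the average spatial lag divided by the average variance of the spatial lags. It can be read as their average correlation, and $V/D\le\rho/\{n(1-\rho)\}$. The local polynomial estimator slows down once the average correlation of the errors exceeds $(nh)^{-1}$. In contrast, the network term in $\psi_n$ matters only if $1-\rho=O(h)$.

**Remark 2** Suppose that $\chi^{1/2}\psi_n=O(r)$, $h_1=o(h)$ and $nh_1\to\infty$. Then Theorem 5 applies and the bias is negligible. The usual confidence intervals for independent errors, recentered by (6), are therefore asymptotically valid even if single units influence a positive fraction of the sample.

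**Remark 3** For a particular network with $\chi\to\infty$, we only place the rate between $\psi_n$ and $\chi^{1/2}\psi_n$. Theorem 4 shows that the upper end can occur. We do not treat unknown negative $\delta$, or unknown parameters in the higher-order model (2).

## 4 Examples

**Example 1 (Stars)** Take $k=o(n)$ disjoint undirected stars of equal size, and fix $\delta>0$. The vector $\omega$ gives mass $1/k$ to each star and at least $(1-\delta)(1/k-1/n)$ to each center, so $V\asymp1/k$. The local polynomial estimator thus has the additional error $k^{-1/2}$, and is inconsistent for fixed $k$. By Corollary 1(a), $\widetilde\theta$ has error $O_p(r)$ for every $k\ge2$. For $k=1$, all rows of $W$ but one are equal, so $D=O(1)$. Theorem 3 then shows that no estimator of the intercept is uniformly consistent.

**Example 2 (One leader)** Suppose $n-m\ge n/2$ units have the same leader as their only neighbor. Each of the other $m$ units has a different neighbor set, of size at most $d_0$, with equal weights. By Corollary 1(b), uniformly consistent estimation is possible if and only if $m\to\infty$. For $s=2$, the rate $n^{-2/5}$ is attainable if and only if $m$ is at least of order $n^{4/5}$.

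**Example 3 (Cancellation)** Fix $\delta\in(0,\bar\delta)$. Units 1 and 2 put all their weight on each other. For $j=1,2$, a set $\mathcal S_j$ of $k$ units puts all its weight on unit $j$. The remaining units form two sets $\mathcal I_1,\mathcal I_2$ of equal size. Each unit of $\mathcal I_j$ spreads weight $1/(1+\delta)$ evenly over $\mathcal S_j$ and puts weight $\delta/(1+\delta)$ on unit $3-j$.

The two large groups have very different neighbors. At the parameter $\delta$, however, the shocks of units 1 and 2 enter their spatial lags identically. This network is used for Theorem 4.

## 5 Proof of Theorems

Dividing the responses by $\sigma$ changes only $C_0$, so we take $\sigma=1$.

### 5.1 Proof of Theorem 1

Under (2), the absolute row sums of $Q$ and $Q^{-1}$ are at most $2/(1-\bar\delta)$. Hence $\max_iE\xi_i^4\le C$.

**Lemma 1** *Let $\Delta(z)=\widehat\theta(z)-\theta(z)-\bar\xi\iota$, and define $\Delta^{[k]}$ likewise from $\widehat\theta^{[k]}$, with the same full-sample mean $\bar\xi$. Each of these functions is $O_p(r)$, both at a fixed point and in $L^2[0,1]$.*

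*Proof* For a subsample, multiply $K_i$ by its indicator. By (D) and (K), the smallest eigenvalue of $ES(z)$ is bounded away from zero on $[0,1]$. The entries of $S$ are Lipschitz with constant $O(h^{-2})$. Bernstein's inequality on a grid of mesh $n^{-2}$ therefore gives $\sup_z\|S(z)^{-1}\|\le C$ with probability tending to one.

The fit reproduces polynomials, and $X_{i1}=1$. Hence $\Delta(z)$ consists of the first $L$ coordinates of
$$S(z)^{-1}\frac1{nh}\sum_iK_iP_i(\xi_i-\bar\xi+\varrho_i), \tag{7}$$
where the Taylor remainder satisfies $|\varrho_i|\le Ch^s$ whenever $K_i\neq0$.

Given $\xi$, the vectors $K_iP_i$ are iid and the numbers $\xi_i-\bar\xi$ sum to zero. So $(nh)^{-1}\sum K_iP_i(\xi_i-\bar\xi)$ has conditional mean zero and second moment $O\{(nh)^{-1}\}$. The remainder term has second moment $O(h^{2s})$. Both bounds are uniform in $z$, and Markov's inequality finishes the proof. □

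We can now write
$$u=\xi-\bar\xi\mathbf 1-\eta,\qquad \eta_i=X_i'\Delta^{[1-b_i]}(Z_i).$$

**Lemma 2** *If the matrix $N$ is a function of $\epsilon$ and $N\mathbf 1=0$, then $\|N\eta\|=O_p(r\|N\|_F)$.*

*Proof* Let $\mathbf 1_k$ be the indicator vector of subsample $k$, and let $\eta^k$ be $\eta$ with all other coordinates set to zero. Condition on $\epsilon$, the labels and the design of the other subsample. The $\eta_i$ in subsample $k$ are then iid, with second moment at most $C\int\|\Delta^{[1-k]}\|^2$. The conditional expectation of $\|N\eta^k\|^2$ is therefore at most
$$C(\|N\|_F^2+\|N\mathbf 1_k\|^2)\int\|\Delta^{[1-k]}\|^2 .$$
Since $N\mathbf 1_k=N(\mathbf 1_k-\mathbf 1/2)$, we have $E(\|N\mathbf 1_k\|^2\mid\epsilon)=\|N\|_F^2/4$. Apply Lemma 1 and the conditional Markov inequality. □

**Lemma 3** *For every nonrandom $N\ne0$ and $t>0$, $P(\|N\epsilon\|\le t\|N\|_F)\le Ct$.*

*Proof* If independent variables have densities bounded by $C_1$, any linear combination with a unit coefficient vector has density bounded by $\sqrt2C_1$ (Rudelson and Vershynin 2015, Theorem 1.2). Give row $N_i$ the weight $\|N_i\|^2/\|N\|_F^2$. On the event in question, the rows with $|N_i\epsilon|\le\sqrt2t\|N_i\|$ have total weight at least $1/2$. Each nonzero row has this property with probability at most $Ct$, so Markov's inequality applies. □

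The first claim of Theorem 1 is Lemma 1. For the second, note that $Q\mathbf 1=c_Q\mathbf 1$ with $c_Q\ge(1-\bar\delta)/2$. Hence $\kappa'\mathbf 1=1$, $\|\kappa\|\le\|\kappa\|_1\le C$ and $\kappa'\xi=\bar\epsilon/c_Q$. By Lemma 2,
$$(\kappa-\mathbf 1/n)'u=\bar\epsilon/c_Q-\bar\xi+O_p(r),$$
which proves the second claim. Under (3), equation (5) gives
$$\operatorname{var}(\bar\xi)=\frac{\delta^2V+n^{-1}}{(1-\delta)^2}.$$
Chebyshev's inequality and Lemma 3 give the last claim. □

### 5.2 Proof of Theorem 2

We need two facts that hold for all weight matrices. The first uses the reparametrization of Olsen (1978). Hillier and Martellosio (2018) use a related trace condition to study single-peakedness of the profile likelihood.

**Lemma 4** *(a) The function $\log\det(aI-bW)$ is concave on $\{0\le b<a\}$.*

*(b) Let $\tau=\operatorname{tr}(G)/n$ and $H=JG-\tau J$. Then $0\le\tau\le C$, $|\operatorname{tr}H|\le C$, and*
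$$\tau\sqrt{n-1}\le2\|H\|_F,\qquad \sqrt D/3\le\|H\|_F\le2\sqrt D+C .$$

*Proof* (a) The second derivative in the direction $(a_1,b_1)$ is $-\operatorname{tr}(B^2)$, where $B=(a_1I-b_1W)(aI-bW)^{-1}$. This matrix is a linear combination of $I$ and the nonnegative matrix $W\{I-(b/a)W\}^{-1}$. Its off-diagonal entries thus have a common sign, and $\operatorname{tr}(B^2)=\sum_{i,j}B_{ij}B_{ji}\ge0$.

(b) The matrix $G$ is nonnegative with row sums $(1-\delta)^{-1}$. Hence $0\le\tau\le(1-\delta)^{-1}$ and $\operatorname{tr}(JG)=n\tau-(1-\delta)^{-1}$. This gives $\operatorname{tr}H=\tau-(1-\delta)^{-1}$. It also gives $n\tau\le\sqrt{nD}+C$, and so the upper bound on $\|H\|_F$.

Choose an orthonormal basis starting with $\mathbf 1/\sqrt n$. In this basis $W$ is block triangular, with diagonal blocks $1$ and $W_\perp$. The eigenvalues $\mu_2,\dots,\mu_n$ of $W_\perp$ lie in the closed unit disc and sum to $-1$, because $\operatorname{tr}W=0$. On $\mathbf 1^\perp$, the eigenvalues of $H$ are $x_j=\mu_j/(1-\delta\mu_j)-\tau$, and
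$$\sum_{j\ge2}x_j(1-\delta\mu_j)=-(1+\delta\tau)-(n-1)\tau .$$
Schur's inequality $\sum|x_j|^2\le\|H\|_F^2$ now yields
$$(n-1)\tau\le2\sum_j|x_j|\le2\sqrt{n-1}\,\|H\|_F .$$
Finally, $\sqrt D\le\|H\|_F+\tau\sqrt{n-1}\le3\|H\|_F$. □

**Lemma 5** $\widehat\delta-\delta=O_p(\gamma_n)$.

*Proof* Since $|\widehat\delta-\delta|\le1$, a subsequence argument reduces the claim to the case $\gamma_n\to0$. Then $D\to\infty$, $r\chi^{1/2}\to0$, and eventually $F\le2\chi D$. We also have $F\le n$, $D\le Cn$ and $r^2\sqrt n\le1$.

Put $U=JW-\tau JA$ and
$$x=JAu=J\epsilon-JA\eta,\qquad y=JWu-\tau x=H\epsilon-U\eta .$$
Both $JA$ and $U$ annihilate $\mathbf 1$. Moreover $\|JA\|_F\le2\sqrt n$ and $\|JA\|_{\rm op}\le1+\sqrt F$, and Lemma 4(b) gives $\|U\|_F=O(\sqrt{\chi D})$.

By Lemma 2, both $\|JA\eta\|$ and $\epsilon'JA\eta$ are $O_p(r\sqrt n)$. Hence
$$\|x\|^2=n+O_p(\sqrt n). \tag{8}$$
Similarly, $\|U\eta\|=O_p(r\sqrt{\chi D})=o_p(\sqrt D)$. Lemmas 3 and 4(b) then give
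$$\|y\|^{-1}=O_p(D^{-1/2}). \tag{9}$$

Next, expand
$$x'y=\epsilon'H\epsilon-\epsilon'U\eta-(H\epsilon)'JA\eta+(JA\eta)'U\eta .$$
The first term has bounded mean and variance $O(D)$. By Lemma 2, the other three are respectively
$$O_p(r\sqrt{\chi D}),\qquad O_p\{r\sqrt D(1+\sqrt F)\},\qquad O_p(r^2\sqrt n\sqrt{\chi D}).$$
Therefore
$$x'y=O_p(\gamma_nD). \tag{10}$$
By (8)–(10), $|x'y|/(\|x\|\|y\|)=O_p(\gamma_n\sqrt{D/n})=o_p(1)$. We work on the event that this ratio is at most $1/2$. On this event $x$ and $y$ are linearly independent, so the profile likelihood is finite.

We have $\widehat\delta=\widehat b/\widehat a$, where $(\widehat a,\widehat b)$ maximizes
$$\ell(a,b)=\log\det(aI-bW)-\tfrac12\|J(aI-bW)u\|^2$$
over $a>0$, $0\le b\le\bar\delta a$. Set $\beta=\widehat b-\widehat a\delta$ and $\alpha=\widehat a-1-\tau\beta$. Then $J(\widehat aI-\widehat bW)u=(1+\alpha)x-\beta y$. The tangent inequality at $(1,\delta)$ from Lemma 4(a) reads
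$$\log\det(\widehat aI-\widehat bW)-\log\det A\le n(\widehat a-1)-\beta\operatorname{tr}G=n\alpha .$$
Since $\ell(\widehat a,\widehat b)\ge\ell(1,\delta)$, it follows that
$$\alpha(n-\|x\|^2)+\beta\,x'y\ \ge\ \tfrac12\|\alpha x-\beta y\|^2\ \ge\ \tfrac14(\alpha^2\|x\|^2+\beta^2\|y\|^2).$$
The Cauchy–Schwarz inequality and (8)–(10) give
$$(\alpha^2\|x\|^2+\beta^2\|y\|^2)^{1/2}\le4\Big(\frac{|n-\|x\|^2|}{\|x\|}+\frac{|x'y|}{\|y\|}\Big)=O_p(\gamma_n\sqrt D).$$
Thus $\alpha$ and $\beta$ are $O_p(\gamma_n)$. In particular $\widehat a\to^p1$, and $\widehat\delta-\delta=\beta/\widehat a=O_p(\gamma_n)$. □

To prove the theorem, put $\widehat T=(\pi-\mathbf 1/n)'u$. Since $\omega\ge(1-\delta)\pi$ entrywise,
$$\|\pi-\mathbf 1/n\|^2\le\|\pi\|^2\le C\|\omega\|^2=C(V+n^{-1}).$$
Lemma 2 gives $\widehat T-T=O_p\{r(V+n^{-1})^{1/2}\}$, and (5) gives $T=O_p(V^{1/2})$. The function $\lambda$ is Lipschitz on $[0,\bar\delta]$, so (5) and Lemma 5 yield
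$$\lambda(\widehat\delta)\widehat T-\bar\xi=O_p(V^{1/2}\gamma_n+n^{-1/2}). \tag{11}$$
Combine (11) with Lemma 1, and use $V\le1$. □

### 5.3 Proof of Theorem 3

The following lemma serves for both lower bounds. It hides a change of $\delta$ in three places: the level of the intercept function, its value near $Z_1$, and the innovations. Let $e_1$ be the first unit vector of $\mathbb R^n$.

**Lemma 6** *There is $c_0>0$ with the following property. Let $\delta$ and $\delta_*=\delta+t$ lie in $[0,\bar\delta]$, and put $A_*=I-\delta_*W$. For $v,w\in\mathbb R^n$, let*
$$\Omega=tG+(1-\delta_*)\mathbf 1v'+A_*e_1w' .$$
*If $\|\Omega\|_F\le c_0$, $\|v\|\le c_0$ and $\|w\|\le\min(c_0r,\|v\|/2)$, then $\mathcal R(\|v\|/8;\delta,\delta_*)\ge1/4$.*

*Proof* Take a smooth $\phi$ with values in $[0,1]$, equal to one on $[0,1]$ and to zero outside $(-1,2)$. Put $\phi_j(\cdot)=\phi(\cdot/h-j)$. Use the prior under which the slopes vanish and
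$$\theta_1=\mu+\sum_{0\le j\le1/h}\nu_j\phi_j .$$
Here $\mu$ is uniform on $[-c_1,c_1]$ and the $\nu_j$ are uniform on $[-c_1r,c_1r]$, all independent. For a small constant $c_1$, this prior is supported on $\Theta$.

Let $j_1=\lfloor Z_1/h\rfloor$, and write $(\phi_{j_1}(Z_i))_{i\le n}=e_1+\Phi$. The first coordinate of $\Phi$ is zero, and each of the others has second moment at most $Ch$. The absolute row sums of $A_*$ are at most 2, so $E\|A_*\Phi\|^2\le Cnh$. Thus $\widetilde\Omega=\Omega+A_*\Phi w'$ satisfies $E\|\widetilde\Omega\|_F\le Cc_0$.

Define
$$\mu^*=\mu+v'\epsilon,\qquad \nu^*_{j_1}=\nu_{j_1}+w'\epsilon,\qquad \epsilon^*=(I-\widetilde\Omega)\epsilon,$$
and leave the other $\nu_j$ unchanged. Let $\theta^*$ be the corresponding function. Since $A_*R=I-tG$, multiplication by $A_*$ verifies that
$$Y=(\theta_1(Z_i))_i+R\epsilon=(\theta_1^*(Z_i))_i+A_*^{-1}\epsilon^* . \tag{12}$$

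We compare the laws of $(\mu^*,\nu^*,\epsilon^*)$ and $(\mu,\nu,\epsilon)$ given the design. Given also $\epsilon$, shifting the two uniform variables changes their law by at most
$$\frac{|v'\epsilon|}{2c_1}+\frac{|w'\epsilon|}{2c_1r}$$
in total variation.

For the innovations, suppose $\|\widetilde\Omega\|_F\le1/2$. The singular values $s_j$ of $I-\widetilde\Omega$ then lie in $[1/2,3/2]$, and Mirsky's inequality gives $\sum(s_j-1)^2\le\|\widetilde\Omega\|_F^2$. The Kullback–Leibler divergence of $\epsilon^*$ from $\epsilon$ is
$$\tfrac12\sum_j(s_j^2-1-2\log s_j)\le C\|\widetilde\Omega\|_F^2 .$$
By Pinsker's inequality, their total variation distance is at most $C\|\widetilde\Omega\|_F$. This last bound is trivial if $\|\widetilde\Omega\|_F>1/2$. Averaging over the design, the two joint laws are within $Cc_0$ in total variation, and we choose $c_0$ so that $Cc_0\le0.1$.

Given the design, $\theta_1^*(z)-\theta_1(z)=v'\epsilon+\phi_{j_1}(z)w'\epsilon$ is centered normal with standard deviation at least $\|v\|/2$. Its absolute value is at least $\|v\|/4$ with probability above $0.6$. Hence every estimator satisfies
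$$P\{|\check\theta-\theta_1(z)|\ge\|v\|/8\}+P\{|\check\theta-\theta_1^*(z)|\ge\|v\|/8\}\ge0.6 .$$
The first term is the Bayes error probability at $\delta$. By (12), the second is within $0.1$ of the Bayes error probability at $\delta_*$. One of these two Bayes probabilities is therefore at least $1/4$. □

To prove the theorem, take $|t|=c(1+D)^{-1/2}$ with $c\le\min(1/4,\bar\delta/2)$, choosing the sign so that $\delta_*\in[0,\bar\delta]$. Put
$$w=0,\qquad v=-\frac{t\,G'\mathbf 1}{n(1-\delta_*)}=-\frac{t\,\omega}{(1-\delta)(1-\delta_*)} .$$
Then $\Omega=tJG$ and $|t|V^{1/2}\le\|v\|\le C|t|$. For small $c$, Lemma 6 gives a lower bound of order $\{V/(1+D)\}^{1/2}$.

For the term $r$, keep $\delta$ fixed and compare $\theta=0$ with $\theta_1=c_2r\phi\{(\cdot-z)/h\}$. The Kullback–Leibler divergence is
$$\tfrac12E\|A(\theta_1(Z_i))_i\|^2\le2nE\theta_1(Z_1)^2\le Cc_2^2 .$$
For small $c_2$ the total variation distance is at most $1/2$. The two-point bound then gives $\mathcal R(c_2r/2;\delta,\delta_*)\ge1/4$.

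It remains to compare $\psi_n$ at the two parameters. With stars denoting values at $\delta_*$, we have $R_*(I-tG)=R$. Both $JG_*$ and $(\omega_*-\mathbf 1/n)'=(\pi-\mathbf 1/n)'R_*$ annihilate $\mathbf 1$. Hence
$$JG_*(I-tJG)=JG,\qquad (\omega_*-\mathbf 1/n)'(I-tJG)=(\omega-\mathbf 1/n)' .$$
Since $\|tJG\|_{\rm op}\le1/4$, passing from $\delta$ to $\delta_*$ multiplies each of $D^{1/2}$ and $V^{1/2}$ by a factor in $[4/5,4/3]$. So $\psi_n$ changes by a factor of at most 2. □

### 5.4 Proof of Corollary 1

Let $g_i$ and $w_i$ be the rows of $G$ and $W$. Then
$$D=\frac1{2n}\sum_{i,j}\|g_i-g_j\|^2=\|G\|_F^2-\frac{\|G'\mathbf 1\|^2}n, \tag{13}$$
and the same identity holds for $F$ and $W$.

(a) Since $G\ge W$ entrywise, $F\le\|G\|_F^2\le D/c$. Also
$$V\le\|G'\mathbf 1\|^2/n^2\le\|G\|_F^2/n\le D/(cn).$$
Thus $\chi$ is bounded and $\psi_n\asymp r$.

In case (i), rows from different components have disjoint supports, so (13) gives $D\ge c\|G\|_F^2$.

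In case (ii), let $d_i$ be the degrees and put $x_i=1/d_i$. We have $d_iG_{ij}=d_jG_{ji}$, so $(G'\mathbf 1)_j=d_j(Gx)_j$. In the norm $(\sum d_jx_j^2)^{1/2}$, the operator $G$ has norm at most $(1-\delta)^{-1}$. Therefore
$$\frac{\|G'\mathbf 1\|^2}n\le\frac{\max_jd_j}{n(1-\delta)^2}\sum_j\frac1{d_j}\le\tfrac12\|W\|_F^2\le\tfrac12\|G\|_F^2 .$$
By (13), $D\ge\|G\|_F^2/2$.

(b) The zero diagonal forces $m\ge1$. The number of ordered pairs with $w_i\ne w_j$ lies between $nm$ and $2nm$, and $g_i=g_j$ for all other pairs. Hence $F$ and $D$ are $O(m)$.

If $w_i\neq w_j$, then $\|w_i-w_j\|_1\ge1/d_0$. Since $w_i-w_j=(g_i-g_j)A$, it follows that $\|g_i-g_j\|_1\ge1/(2d_0)$. Choose $l$ with $2\bar\delta^{\,l}/(1-\bar\delta)\le1/(4d_0)$. The expansion $G=\sum_{k\ge0}\delta^kW^{k+1}$ shows that $g_i-g_j$ has $\ell_1$ mass at least $1/(4d_0)$ on a set of at most $2ld_0^{\,l}$ units. Thus $\|g_i-g_j\|\ge c$, and (13) gives $D\asymp m$. In particular, $\chi$ is bounded.

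If $m\le n/2$, some $\pi_j$ is at least $1/(2d_0)$, so $V\asymp1$ for large $n$. If $m>n/2$, both $V/(1+D)$ and $1/m$ are $O(n^{-1})$. In either case $\psi_n\asymp r+m^{-1/2}$. □

### 5.5 Proof of Theorem 4

Use the network of Example 3, and let $\zeta_j$ be the mean of $\epsilon$ over $\mathcal S_j$. When the spatial parameter equals $d$,
$$(W\xi)_i=\frac{d\,\xi_j+\delta\,\xi_{3-j}+\zeta_j}{1+\delta},\qquad i\in\mathcal I_j, \tag{14}$$
and $\xi_1,\xi_2$ depend only on $\epsilon_1,\epsilon_2$.

Put $t=c\,rk^{1/2}$ and $\delta_*=\delta+t$. Since $s\ge1$, we have $kr\le1$, so $t\le ck^{-1/2}\to0$. For $d\in\{\delta,\delta_*\}$, the difference between the two expressions in (14) has variance of order $1/k$. The other $2k+2$ spatial lags have bounded variance, and $k^2=o(n)$. So (13) gives $D\asymp n/k$.

The rows of $W$ in $\mathcal I_1$ and $\mathcal I_2$ are at distance at least $\delta/(1+\delta)$, so $F\asymp n$. Hence $\chi\asymp k$ at both parameters. Also $\psi_n\asymp r$, because $k/n\le r^2$.

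With $\xi=R\epsilon$ generated at $\delta$, define $v$ and $w$ by
$$v'\epsilon=-\frac{t\{\delta(\xi_1+\xi_2)+\zeta_1\}}{(1+\delta)(1-\delta_*)},\qquad w'\epsilon=\frac{t(\zeta_2-\zeta_1)}{\delta\delta_*}.$$
The vector $A_*e_1$ equals $0$ on $\mathcal I_1$ and $-\delta\delta_*/(1+\delta)$ on $\mathcal I_2$. By (14), the rows of $\Omega$ in $\mathcal I_1\cup\mathcal I_2$ vanish. Each of the other rows has norm $O(t)$. Consequently
$$\|\Omega\|_F\le Ctk^{1/2}\le Cc,\qquad \|v\|\asymp t,\qquad \|w\|\le Ctk^{-1/2}=Ccr .$$
For small $c$ and large $n$, Lemma 6 applies and gives the bound. □

### 5.6 Proof of Theorem 5

Use (7) with bandwidth $h_1$, and let $\mathcal B_n$ be the contribution of the remainders $\varrho_i$. We have $S(z)\to^p\mathcal K\otimes f(z)M(z)$, so $\mathcal B_n=O_p(h_1^s)$.

Put $v_\xi=\|J\xi\|^2/n$. On $\mathbf 1^\perp$, the eigenvalues of $JR$ are $(1-\delta\mu_j)^{-1}$, so Schur's inequality gives $\|JR\|_F^2\ge(n-1)/4$. By Lemma 3, $v_\xi^{-1}=O_p(1)$. By Lemma 2, $\widehat v^{1/2}=v_\xi^{1/2}+O_p(r)$. Therefore $\widehat v/v_\xi\to^p1$.

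Given $\xi$, the vector
$$(nh_1v_\xi)^{-1/2}\sum_iK_iP_i(\xi_i-\bar\xi)$$
is a sum of independent terms and has mean zero. Its covariance matrix is $h_1^{-1}\operatorname{cov}(K_1P_1)$, which tends to $\mathcal K_2\otimes f(z)M(z)$. The fourth moments of the centered summands add up to at most
$$\frac C{nh_1v_\xi^2}\cdot\frac1n\sum_i(\xi_i-\bar\xi)^4=o_p(1).$$
Lyapunov's theorem gives the normal limit conditionally on $\xi$, in probability, and hence unconditionally.

By (11) and the assumption on $h_1$, replacing $\bar\xi$ with $\lambda(\widehat\delta)\widehat T$ adds only $o_p\{(nh_1)^{-1/2}\}$. Slutsky's theorem completes the proof. □

## References

Acemoglu, D., Carvalho, V. M., Ozdaglar, A., Tahbaz-Salehi, A. (2012). The network origins of aggregate fluctuations. *Econometrica*, *80*, 1977–2016.

Bandyopadhyay, S., Maity, A. (2018). Asymptotic theory for varying coefficient regression models with dependent data. *Annals of the Institute of Statistical Mathematics*, *70*, 745–759.

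Csörgő, S., Mielniczuk, J. (1999). Random-design regression under long-range dependent errors. *Bernoulli*, *5*, 209–224.

Efromovich, S. (1999). How to overcome the curse of long-memory errors. *IEEE Transactions on Information Theory*, *45*, 1735–1741.

Hayes, A., Levin, K. (2024). Minimax rates for the linear-in-means model reveal an identifiability-estimability gap. arXiv:2410.10772.

Hillier, G., Martellosio, F. (2018). Exact and higher-order properties of the MLE in spatial autoregressive models, with applications to inference. *Journal of Econometrics*, *205*, 402–422.

Kulik, R., Raimondo, M. (2009). Wavelet regression in random design with heteroscedastic dependent errors. *Annals of Statistics*, *37*, 3396–3430.

Lee, L. F. (2004). Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. *Econometrica*, *72*, 1899–1925.

Lee, L. F., Yang, C., Yu, J. (2023). QML and efficient GMM estimation of spatial autoregressive models with dominant (popular) units. *Journal of Business & Economic Statistics*, *41*, 550–562.

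Martellosio, F. (2022). Non-identifiability in network autoregressions. arXiv:2011.11084.

Olsen, R. J. (1978). Note on the uniqueness of the maximum likelihood estimator for the Tobit model. *Econometrica*, *46*, 1211–1215.

Pesaran, M. H., Yang, C. F. (2021). Estimation and inference in spatial models with dominant units. *Journal of Econometrics*, *221*, 591–615.

Robinson, P. M. (2011). Asymptotic theory for nonparametric regression with spatial data. *Journal of Econometrics*, *165*, 5–19.

Rudelson, M., Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices*, *2015*, 9594–9617.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Annals of Statistics*, *14*, 1139–1151.

Yang, Y. (2001). Nonparametric regression with dependent errors. *Bernoulli*, *7*, 633–655.
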